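# Incoherent Operations Correspond to Separable Operations, and Not to LOCC, on Maximally Correlated States

Claude

*Autonomous unpublished manuscript*

**Abstract.** It has been conjectured that every incoherent operation (IO) on a state $\rho$ is equivalent to a protocol of local operations and classical communication (LOCC) on the associated maximally correlated state. We disprove this conjecture and identify the class that does correspond to IO. A channel belongs to IO if and only if it is the restriction of a *separable* operation to maximally correlated states. For conversions between arbitrary finite-dimensional states, the optimal squared fidelities under the two classes differ by a factor of at most $2$, and IO comes within a factor $1+1/D$ when given a maximally coherent state of dimension $D$. Hence, for coherent states, the two classes have the same conversion rates. They also have the same second order expansions whenever these exist and are continuous in the error. In contrast, for arbitrarily large $n$ we find states on at most $n$ qubits such that IO converts $\rho$ into $\sigma$ exactly, while LOCC, with any number of rounds and $E$ additional ebits, performs the corresponding conversion of $k$ copies into $k$ copies with squared fidelity $O(2^{E+5k-n/60})$. This bound is informative for block lengths up to a constant multiple of $n$. Whether LOCC attains the IO rates for a fixed pair of states as $k\to\infty$ remains open.

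## 1 Introduction

A resource theory is fixed by its free operations, and two theories are equivalent when their free operations achieve the same state conversions. The theory of coherence under incoherent operations [BCP14] has long appeared equivalent to a part of entanglement theory, through the assignment

$$\rho=\sum_{z,z'}\rho_{zz'}|z\rangle\langle z'|\quad\longmapsto\quad\rho_{\rm mc}=\sum_{z,z'}\rho_{zz'}|zz\rangle\langle z'z'| .$$

In this paper we determine which bipartite operations the incoherent operations become under this assignment. The next two paragraphs review the question and the earlier work closest to it.

**Coherence and maximally correlated entanglement.** Winter and Yang [WY16] found that the distillable coherence and the coherence cost of $\rho$ equal the distillable entanglement and the entanglement cost of $\rho_{\rm mc}$. They asked for a matching correspondence between IO and LOCC. The resulting conjecture, recorded in [SAP17, Section II.D], is that whatever IO does to $\rho$, some LOCC protocol does to $\rho_{\rm mc}$. Many coherence measures match their entanglement counterparts, and pure-state conversions obey the same majorization rule in both theories [SSD+15, ZMC+17]. Hayashi, Fang and Wang [HFW20, Remark 9] added finite block length evidence: their second order expansion of distillable coherence coincides with that of distillable entanglement in [FWTD19]. Recent work has refined the analysis of distillation [LLF26] and compared IO with other coherence classes [Liu26]. To our knowledge, the conjecture has remained open.

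All the conversions just mentioned have a pure state at one end. We show that the conjecture fails between mixed states, with exponentially small fidelity.

**Separable operations and LOCC.** Separable operations (SEP) form a strictly larger class than LOCC [BDF+99]. The two classes agree on bipartite pure-state conversions [GG08], and gaps are known for other conversion tasks [CD09, CCL12]. Those gaps do not decide the conjecture. On maximally correlated states, LOCC can implement every destructive global measurement, and the asymptotic rates of distillation and dilution are the same as for IO.

Our counterexample comes from the distillation protocol of [HFW20], which merges basis states according to a hash function. A hash function fixed in advance can be implemented by LOCC. An incoherent operation, however, may let *the outcome of a coherent measurement select the hash function*. We build such an operation from the tangent lines of a parabola over a finite field. To bound LOCC, we follow the accumulated local measurement operators along a continuous path, as in [BDF+99, KKB11, CLMO13]. We combine this with a martingale truncation in the spirit of Gundy's decomposition [PR06] and a separate stopping time for each hash value. The gap is analogous to the one between rectangle partitions and protocols in communication complexity [GPW18].

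| Bipartite class | Relation to IO | Reference |
|---|---|---|
| SEP | exact correspondence of channels | Theorem 2 |
| SEP | one-shot fidelities within $1+1/D$, given $\log D$ coherent bits | Theorem 3 |
| SEP | same yields up to $O(\log k)$ input copies and $1/k$ in the error | Theorem 4 |
| LOCC | an explicit IO that LOCC cannot approximate | Theorem 6 |
| LOCC | an exact IO conversion with exponentially small LOCC fidelity | Theorem 9 |

*Table 1: Results of this paper. Bipartite operations act on maximally correlated inputs, and $k$ is the block length.*

**Outline and main contributions.**

- In Section 3 we show that IO is equivalent to SEP on maximally correlated states, for channels, in the one-shot regime and at finite block length.
- In Section 4 we disprove the conjecture, first for operations and then for state conversions.
- In Appendix A we prove the random matrix estimate used to pass from operations to states.
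- In Appendix B we show that the reverse implication, from exact LOCC conversion to exact IO conversion, also fails for a singular input state.

## 2 Preliminaries

All Hilbert spaces are finite dimensional and carry a reference basis. We write $\Delta$ for dephasing in that basis and $\Psi_D$ for the maximally coherent state of dimension $D$. A state is *coherent* if $\rho\ne\Delta(\rho)$. The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_2$. The symbol $\log$ has base two, and $C$ denotes absolute constants that may change between occurrences.

For positive semidefinite operators put $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$, which is nondecreasing in each argument. The purified distance of two states is $\sqrt{1-F^2}$. For a class $\mathcal O$ of channels, let

$$\mathsf F_{\mathcal O}(\rho\to\sigma)=\sup_{\Lambda\in\mathcal O}F(\Lambda(\rho),\sigma)^2 .$$

A matrix is *incoherent* if each column has at most one nonzero entry. A channel is in IO if it has incoherent Kraus operators. Any incoherent family with $\sum_lK_l^\dagger K_l\le1$ can be completed to a channel in IO by adding operators of the form $|1\rangle\langle v|$.

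A bipartite channel is in SEP if it has Kraus operators $A_x\otimes B_x$. An LOCC protocol consists of finitely many rounds of local instruments with finitely many publicly announced outcomes. Our bounds do not depend on the number of rounds or outcomes, so they hold on the closure of LOCC, which contains all infinite protocols [CLM+14].

Let $J|z\rangle=|zz\rangle$ and $X_{\rm mc}=JXJ^\dagger$. A separable channel *induces* the operators $L_x=J^\dagger(A_x\otimes B_x)J$, with entries $(L_x)_{yz}=(A_x)_{yz}(B_x)_{yz}$. For any matrix $L$ put

$$r_z(L)=\sum_y|L_{yz}|,\qquad \|L\|_\bullet^2=\sum_zr_z(L)^2 .$$

**Lemma 1.**

1. The induced operators of a separable channel satisfy $\sum_xL_x^\dagger L_x\le1$, and $\sum_xr_z(L_x)^2\le1$ for every $z$.
2. Every matrix $L$ is the mean of a finitely supported random incoherent matrix $\widehat L$ with independent columns, whose column $z$ has norm $r_z(L)$.

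*Proof.* The first inequality follows from $JJ^\dagger\le1$. For the second, $r_z(L_x)\le\|(A_x\otimes B_x)|zz\rangle\|$ by Cauchy–Schwarz. For part 2, let each nonzero column $z$ be $r_z(L)\frac{L_{yz}}{|L_{yz}|}|y\rangle$ with probability $|L_{yz}|/r_z(L)$. ∎

Part 2 is an instance of Maurey's empirical method [Pis81].

## 3 Incoherent operations and separable operations

### 3.1 Exact relation

**Theorem 2 (Exact correspondence).** A channel $\Lambda$ is in IO if and only if some $\mathcal S\in\mathrm{SEP}$ satisfies $\mathcal S(\rho_{\rm mc})=\Lambda(\rho)_{\rm mc}$ for all $\rho$. Moreover, if $\rho$ has full rank, then IO converts $\rho$ into $\sigma$ if and only if SEP converts $\rho_{\rm mc}$ into $\sigma_{\rm mc}$.

*Proof.* Let $\Lambda$ have Kraus operators $K_l=\sum_zc_{lz}|f_l(z)\rangle\langle z|$. For independent uniform phases $\theta_z\in\{1,i,-1,-i\}$, put

$$A_{l\theta}=\sum_z\theta_z|f_l(z)\rangle\langle z|,\qquad B_{l\theta}=\sum_z\bar\theta_zc_{lz}|f_l(z)\rangle\langle z| .$$

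Then $(A_{l\theta}\otimes B_{l\theta})J=JK_l$. The entry $(zw,z'w')$ of $A_{l\theta}^\dagger A_{l\theta}\otimes B_{l\theta}^\dagger B_{l\theta}$ is

$$\bar\theta_z\theta_{z'}\theta_w\bar\theta_{w'}\;\mathbf 1[f_l(z)=f_l(z')]\;\langle w|K_l^\dagger K_l|w'\rangle .$$

Its mean over $\theta$ vanishes unless $(z,w)=(z',w')$ or $(z,z')=(w,w')$. In both cases the phase is $1$ and the indicator is redundant, so the sum over $l$ is $\delta_{ww'}$. This is nonzero only on the diagonal. Thus $\sum_l\mathbb E_\theta\,A_{l\theta}^\dagger A_{l\theta}\otimes B_{l\theta}^\dagger B_{l\theta}=1$, and these operators define $\mathcal S$.

Conversely, suppose $\mathcal S(\rho_{\rm mc})=\sigma_{\rm mc}$ for one full-rank $\rho$. Every $A_x\otimes B_x$ then maps the range of $J$ into the range of $J$. A product vector in that range is a multiple of a single $|yy\rangle$. Hence each $L_x$ is incoherent and $(A_x\otimes B_x)J=JL_x$. So the $L_x$ form an incoherent operation that reproduces $\mathcal S$ on all maximally correlated states. This proves both converse statements. ∎

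**Remark 1.** If all $f_l$ equal one function $f$, the construction is one-way LOCC: Alice's outcome is $\theta$ and Bob's is $l$. The distillation map of [HFW20, Proposition 1] has this form, which explains the agreement with LOCC observed there.

### 3.2 One-shot relation

The full-rank assumption in Theorem 2 cannot be dropped (Appendix B), but an approximate statement holds for all states.

**Theorem 3 (One-shot relation).** For all states $\rho,\sigma$ and every integer $D\ge1$,

$$\mathsf F_{\rm IO}(\rho\to\sigma)\le\mathsf F_{\rm SEP}(\rho_{\rm mc}\to\sigma_{\rm mc})\le\Big(1+\frac1D\Big)\mathsf F_{\rm IO}(\rho\otimes\Psi_D\to\sigma).$$

*Proof.* The first inequality follows from Theorem 2. For the second, let $\mathcal S$ induce the operators $L_x$. Then

$$F(\mathcal S(\rho_{\rm mc}),\sigma_{\rm mc})=F\Big(\sum_xL_x\rho L_x^\dagger,\sigma\Big).$$

Take independent copies $\widehat L_x^{(1)},\dots,\widehat L_x^{(D)}$ of the random matrix in Lemma 1 and form the incoherent operator

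$$K_x=\frac1{\sqrt{D+1}}\sum_{j=1}^D\widehat L_x^{(j)}\otimes\langle j| .$$

Distinct columns of $K_x$ are independent, so

$$(D+1)\,\mathbb E\,K_x^\dagger K_x=D\,L_x^\dagger L_x\otimes\Psi_D+\sum_z\big(r_z(L_x)^2-\|L_x|z\rangle\|^2\big)|z\rangle\langle z|\otimes1 .$$

Lemma 1 gives $\sum_x\mathbb E\,K_x^\dagger K_x\le1$. Weight each realization of $K_x$ by the square root of its probability, and complete the family to $\Lambda\in\mathrm{IO}$. With $\bar L_x=D^{-1}\sum_j\widehat L_x^{(j)}$, we get

$$\Lambda(\rho\otimes\Psi_D)\ge\frac D{D+1}\sum_x\mathbb E\,\bar L_x\rho\bar L_x^\dagger\ge\frac D{D+1}\sum_xL_x\rho L_x^\dagger ,$$

because $\mathbb E\,(\bar L_x-L_x)\rho(\bar L_x-L_x)^\dagger\ge0$. Monotonicity of $F$ completes the proof. ∎

### 3.3 Second order analysis

Fix coherent states $\rho$ and $\sigma$. Let $m^\varepsilon_{\rm IO}(k)$ be the supremum of all $m$ with $\mathsf F_{\rm IO}(\rho^{\otimes k}\to\sigma^{\otimes m})\ge1-\varepsilon^2$. Define $m^\varepsilon_{\rm SEP}(k)$ in the same way from $\rho_{\rm mc}$ and $\sigma_{\rm mc}$.

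**Theorem 4 (Finite block length equivalence).** There is a constant $c_\rho$ such that, for $k\ge2$ and $0<\varepsilon<1-1/k$,

$$m^\varepsilon_{\rm IO}(k)\le m^\varepsilon_{\rm SEP}(k)\le m_{\rm IO}^{\varepsilon+1/k}\big(k+\lceil c_\rho\log k\rceil\big).$$

In particular, the two classes have the same asymptotic conversion rate. If either yield equals $kR_1+\sqrt k\,R_2(\varepsilon)+o(\sqrt k)$ for every $\varepsilon\in(0,1)$, with $R_2$ continuous, then so does the other.

*Proof.* The lower bound follows from Theorem 3.

For the upper bound, apply [HFW20, Proposition 3] with error $\gamma$ and auxiliary parameters $\gamma/2$ and $\gamma^2/16$. It states that IO distills, from $t$ copies and within purified distance $\gamma$, at least

$$D_H^{\gamma^2/8}\big(\rho^{\otimes t}\|\Delta(\rho)^{\otimes t}\big)-O(\log t+\log(1/\gamma))$$

coherent bits. Here $D_H$ is the hypothesis testing relative entropy. The inequality of [ACM+07] bounds this $D_H$ below by $-2t\log Q-\log(8/\gamma^2)$, where $Q=\operatorname{Tr}\sqrt\rho\sqrt{\Delta(\rho)}<1$.

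Hence $O(\log k)$ copies give $\Psi_D$, for some $D\ge4k^2$, within purified distance $1/(2k)$. With an ideal $\Psi_D$, Theorem 3 turns error $\varepsilon$ into error at most $\sqrt{\varepsilon^2+1/D}\le\varepsilon+1/(2k)$. The triangle inequality gives the upper bound. The last assertions follow from monotonicity in $\varepsilon$. ∎

**Remark 2.** Since LOCC is contained in SEP, every conversion rate that LOCC achieves between maximally correlated states is also achieved by IO between the underlying states.

## 4 Incoherent operations and LOCC

### 4.1 An incoherent operation that selects its own hash function

Let $q=2^p$. Let $\operatorname{tr}:\mathbb F_q\to\mathbb F_2$ be the field trace, $\chi(a)=(-1)^{\operatorname{tr}a}$, and $\mathcal U=\{u:\operatorname{tr}u=0\}$. Choose a set $\mathcal Y_0$ of representatives of $\mathbb F_q/\{0,1\}$. For an integer $D\ge1$, define input and output alphabets

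$$\mathcal Z=\mathbb F_q^2\times[D],\qquad\mathcal Y=\mathcal Y_0\times[D],\qquad M=|\mathcal Y|,\qquad N=|\mathcal Z|=2qM .$$

For $u\in\mathcal U$ and $y=(y_0,j)\in\mathcal Y$, put

$$V_u|y\rangle=\frac1{\sqrt{2q}}\sum_{b\in\{0,1\}}\sum_{a\in\mathbb F_q}(-1)^b\chi(u^2a)\,|y_0+b+ua,\;a,\;j\rangle. \tag{1}$$

We call the support $\Gamma_{u,y}$ of this vector a *cell*. It is a fibre of the hash function $(z_1,z_2,j)\mapsto(z_1+uz_2\bmod\{0,1\},\,j)$. The points $(z_1,z_2,j)$ and $(z_1+1,z_2,j)$ are called *twins*.

**Lemma 5.**

1. For fixed $u$, the cells partition $\mathcal Z$ into sets of size $2q$.
2. The $V_u$ are isometries with mutually orthogonal ranges.
3. Two distinct points that are not twins lie together in at most two cells.

*Proof.* Part 1 is immediate, and it shows that $V_u$ is an isometry.

Let $u\ne u'$ and $d=u+u'$, so that $\chi(d)=1$. Cells with different $j$ are disjoint. For equal $j$, the terms of $V_u|y\rangle$ and $V_{u'}|y'\rangle$ meet exactly when $da=y_0+y_0'+b+b'$. Since $u^2+u'^2=d^2$, their inner product is

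$$\frac1{2q}\sum_{b,b'}(-1)^{b+b'}\chi\big(d(y_0+y_0'+b+b')\big)=\frac{\chi(d(y_0+y_0'))}{2q}\sum_{b,b'}(-1)^{b+b'}=0 .$$

For part 3, two points with the same $j$ and difference $(w_1,w_2)$ share a $u$-cell exactly when $w_1+uw_2\in\{0,1\}$. If $w_2\ne0$, at most two values of $u$ qualify. If $w_2=0$, the points are equal or twins. ∎

In the Fourier basis, the range of $V_u$ is supported on the line $\{(t,ut+u^2):t\in\mathbb F_q\}$. These are the lines of the standard small Kakeya set, which in odd characteristic are the tangents of a parabola.

By Lemma 5, the operators $|u\rangle\otimes V_u^\dagger$ are incoherent and can be completed to a channel $\Lambda_q\in\mathrm{IO}$. It satisfies

$$\Lambda_q(V_u\tau V_u^\dagger)=|u\rangle\langle u|\otimes\tau\qquad\text{for all }u\text{ and }\tau. \tag{2}$$

To measure how well a separable channel $\mathcal S$ imitates (2), let $L_{x,u}=(\langle u|\otimes1)L_x$ be the blocks of its induced operators. Its entanglement fidelity, averaged over $u$, is

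$$F_e(\mathcal S)=\frac1{|\mathcal U|M^2}\sum_{x,u}|\operatorname{Tr}L_{x,u}V_u|^2 .$$

Any channel that reproduces $\Lambda_q$ on maximally correlated states has $F_e=1$.

### 4.2 Converse bound for LOCC

**Theorem 6 (Separation of operations).** For all $q$ and $D$, every LOCC protocol $\mathcal L$ satisfies $F_e(\mathcal L)\le44\,q^{-1/12}$.

We first state two lemmas. The stochastic calculus used here can be found in [RY99].

By announcing all Kraus indices, we may assume that each branch $x$ of a protocol applies one operator $A_x\otimes B_x$. Give that branch probability $N^{-2}\|A_x\|_2^2\|B_x\|_2^2$, which is its probability on the maximally mixed input. Let $A$ and $B$ be the operators of the random branch, rescaled so that $\|A\|_2^2=\|B\|_2^2=N$.

**Lemma 7.** There are bounded continuous martingales $\alpha_t,\beta_t$ of positive semidefinite matrices, $0\le t\le t_*$, with

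$$\alpha_0=\beta_0=1,\qquad\alpha_{t_*}=A^\dagger A,\qquad\beta_{t_*}=B^\dagger B,$$

such that $\alpha_t\otimes\beta_t$ is also a martingale.

*Proof.* Pad the protocol so that every branch has $t_*$ rounds. At integer times, let $\alpha_t$ and $\beta_t$ be the accumulated local POVM elements, normalized to trace $N$. In a round of Alice, $\beta$ is unchanged, and completeness of her instrument makes $\alpha$ a martingale. Bob's rounds are symmetric.

Now generate the outcome of round $j$, with its correct conditional law, from the increment of a Brownian motion on $[j-1,j]$. Interpolate $\alpha$ and $\beta$ by conditional expectation. Martingales of a Brownian filtration are continuous. On each unit interval one of the two is constant, so their tensor product is a martingale. ∎

**Lemma 8 (Truncation).** Let $\lambda\ge1$ and $R_t=\lambda(\lambda+\alpha_t)^{-1}$. There is a continuous martingale $Y_t$, with $Y_0=\frac\lambda{\lambda+1}1$, such that

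$$R_t\alpha_tR_t\le Y_t,\qquad\lambda(1-R_t)^2\le Y_t,\qquad\mathbb E\operatorname{Tr}Y_{t_*}^2\le2\lambda N .$$

*Proof.* Put $X_t=\alpha_tR_t=\lambda(1-R_t)$. Itô's formula for the matrix inverse gives

$$dX=R\,d\alpha\,R-\lambda^{-1}R\,d\alpha\,R\,d\alpha\,R .$$

Let $Y_t=X_0+\int_0^tR\,d\alpha\,R$, which is a square integrable martingale. Then

$$Y_t-X_t=\lambda^{-1}\int_0^tR\,d\alpha\,R\,d\alpha\,R\ge0 .$$

Since $0\le R_t\le1$ commutes with $\alpha_t$, the first two inequalities follow. By the Itô isometry and $R^2\le R$,

$$\mathbb E\operatorname{Tr}Y_{t_*}^2=\operatorname{Tr}X_0^2+\mathbb E\!\int\!\operatorname{Tr}(R\,d\alpha\,R^2\,d\alpha\,R)\le N+\lambda\,\mathbb E\operatorname{Tr}(Y_{t_*}-X_{t_*})\le N+\lambda N .\qquad∎$$

**[Proof of Theorem 6]** Let both parties finish by measuring their $u$-registers, which does not change $F_e$. Then $A$ and $B$ map $\mathbb C^{\mathcal Z}$ to $\mathbb C^{\mathcal Y}$. For a cell $\Gamma=\Gamma_{u,y}$, put

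$$|v_\Gamma\rangle=\sqrt{2q}\,JV_u|y\rangle=\sum_{z\in\Gamma}\pm|zz\rangle .$$

If both parties obtain the same $u$, define

$$\xi=\frac1N\sum_y\langle yy|A\otimes B|v_{\Gamma_{u,y}}\rangle ,$$

and otherwise set $\xi=0$. Using $|\mathcal U|=q/2$ and $N=2qM$, we have $F_e=4\,\mathbb E|\xi|^2$. Cauchy–Schwarz gives

$$|\xi|\le\frac1N\sum_y\|\langle y|A\|\,\|\langle y|B\|\le1. \tag{3}$$

It therefore suffices to prove $\mathbb E|\xi|\le11q^{-1/12}$. Set

$$\kappa_0=q^{1/6},\qquad\kappa=q^{2/3},\qquad\lambda=q^{5/6}.$$

Lemma 8 gives $R_t,Y_t$ for Alice and $R'_t,Y'_t$ for Bob.

*Step 1: a stopping time for each cell.* Let $\|Y\|_\Gamma^2$ be the sum of $|Y_{zz'}|^2$ over ordered pairs in $\Gamma$ that are distinct and not twins. Let $T_\Gamma$ be the first time at which $\|Y_t\|_\Gamma$ or $\|Y'_t\|_\Gamma$ reaches $\kappa$, or $t_*$ if there is no such time. Call $\Gamma$ *marked* if $T_\Gamma<t_*$.

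Lemma 5(3) gives $\sum_\Gamma\|Y\|_\Gamma^2\le2\operatorname{Tr}Y^2$. By Doob's maximal inequality and Lemma 8,

$$\sum_\Gamma\Pr(\Gamma\text{ is marked})\le8\lambda N/\kappa^2, \tag{4}$$

where the sum runs over the cells of all $u$.

Let $\Pi_\Gamma$ project onto those $z\in\Gamma$ whose diagonal entries in $Y_{T_\Gamma}$ and $Y'_{T_\Gamma}$ are both at most $\kappa_0$. Put $v_\Gamma^\circ=(\Pi_\Gamma\otimes1)v_\Gamma$. By positivity, all entries of $\Pi_\Gamma Y_{T_\Gamma}\Pi_\Gamma$ have modulus at most $\kappa_0$. Its diagonal and twin entries form blocks of size at most two. By continuity, its other entries have Hilbert–Schmidt norm at most $\kappa$. Hence

$$\|\Pi_\Gamma Y_{T_\Gamma}\Pi_\Gamma\|\le2\kappa_0+\kappa\le3\kappa,\qquad\|\Pi_\Gamma Y_{T_\Gamma}\Pi_\Gamma\|_2^2\le4q\kappa_0^2+\kappa^2=5\kappa^2. \tag{5}$$

The same bounds hold for $Y'$.

Write $R=R_{T_\Gamma}$ and $R'=R'_{T_\Gamma}$, and decompose

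$$v_\Gamma=(v_\Gamma-v^\circ_\Gamma)+\big((1-R)\otimes1\big)v^\circ_\Gamma+\big(R\otimes(1-R')\big)v^\circ_\Gamma+(R\otimes R')v^\circ_\Gamma .$$

This splits $\xi$ as $\xi_0+\xi_1+\xi_2+\xi_3+\xi_4$. The last vector contributes to $\xi_3$ for unmarked cells and to $\xi_4$ for marked cells.

*Step 2: the deleted points.* Call $z$ *heavy* if $(Y_t)_{zz}$ or $(Y'_t)_{zz}$ ever exceeds $\kappa_0$. These entries are nonnegative martingales starting below $1$, so $\Pr(z\text{ is heavy})\le2/\kappa_0$. Every deleted point is heavy, and the cells of the observed $u$ are disjoint. Thus

$$|\xi_0|\le\frac1N\sum_{z\text{ heavy}}\sqrt{(\alpha_{t_*})_{zz}(\beta_{t_*})_{zz}} .$$

Since $\mathbb E\,\alpha_{t_*}\otimes\beta_{t_*}=1$, Cauchy–Schwarz gives $\mathbb E|\xi_0|\le\sqrt{2/\kappa_0}=\sqrt2\,q^{-1/12}$.

*Step 3: the large eigenvalues.* For any matrices $P$ and $P'$,

$$|\langle yy|AP\otimes BP'|v^\circ_\Gamma\rangle|\le\|\langle y|AP\Pi_\Gamma\|\;\|\langle y|BP'\Pi_\Gamma\|. \tag{6}$$

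Lemma 8 and (5) give $\|(1-R)\Pi_\Gamma\|^2\le3\kappa/\lambda$, and likewise for $R'$. Together with (3) and $\|R\|\le1$, this yields

$$|\xi_1|,\ |\xi_2|\le\sqrt3\,q^{-1/12}.$$

*Step 4: the unmarked cells.* Here $T_\Gamma=t_*$, so

$$\|\langle y|AR\Pi_\Gamma\|^2\le\|\Pi_\Gamma R\alpha_{t_*}R\Pi_\Gamma\|\le3\kappa,$$

and likewise for Bob. By (6), $|\xi_3|\le3\kappa M/N=\tfrac32q^{-1/3}$.

*Step 5: the marked cells.* Apply Cauchy–Schwarz over $y$, and then enlarge the sum to the marked cells of all $u$:

$$|\xi_4|^2\le\frac M{N^2}\sum_{\Gamma\text{ marked}}\langle v^\circ_\Gamma|R\alpha_{t_*}R\otimes R'\beta_{t_*}R'|v^\circ_\Gamma\rangle .$$

For each $\Gamma$, the event of being marked, the vector $v^\circ_\Gamma$ and the matrices $R,R'$ are known at time $T_\Gamma$. By optional stopping for $\alpha_t\otimes\beta_t$, we may replace $t_*$ by $T_\Gamma$ inside the expectation. Lemma 8 and (5) then bound each summand by

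$$\langle v^\circ_\Gamma|Y_{T_\Gamma}\otimes Y'_{T_\Gamma}|v^\circ_\Gamma\rangle\le\|\Pi_\Gamma Y_{T_\Gamma}\Pi_\Gamma\|_2\,\|\Pi_\Gamma Y'_{T_\Gamma}\Pi_\Gamma\|_2\le5\kappa^2 .$$

With (4), we obtain $\mathbb E|\xi_4|^2\le40\lambda M/N=20\,q^{-1/6}$.

Adding the five contributions gives

$$\mathbb E|\xi|\le\big(\sqrt2+2\sqrt3+\tfrac32+\sqrt{20}\big)q^{-1/12}\le11q^{-1/12}.\qquad∎$$**Remark 3.** The protocol structure enters only through Lemma 7. A separable operation may move both parties' POVM elements in one jump, in which case (5) is unavailable.

### 4.3 Separation for state conversion

Theorem 6 does not yet separate the two theories of state conversion, because LOCC might reach $\Lambda_q(\rho)_{\rm mc}$ without imitating $\Lambda_q$. We exclude this by placing in the range of each $V_u$ a random mixed state that is hard to produce in any other way.

For a bipartite state $\omega$, let

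$$E_{\max}(\omega)=\log\min\{\mu:\omega\le\mu\,\omega'\text{ for a separable state }\omega'\}.$$

It equals $E$ for $E$ ebits.

**Theorem 9 (Separation of state conversions).** For every sufficiently large $p$ there are states $\rho$ on $n=5p+1$ qubits and $\sigma$ on $n-2$ qubits with the following properties.

1. An incoherent operation converts $\rho$ into $\sigma$ exactly.
2. For every $k\ge1$ and every bipartite state $\omega$,

$$\mathsf F_{\rm LOCC}\big(\rho_{\rm mc}^{\otimes k}\otimes\omega\to\sigma_{\rm mc}^{\otimes k}\big)\le C\,2^{E_{\max}(\omega)+5k-n/60}.$$

The state $\rho$ can be taken to have full rank.

**Remark 4.** For $k=1$, a fidelity bounded away from zero needs $\Omega(n)$ additional ebits. This order is optimal, since $n$ ebits suffice to prepare $\sigma_{\rm mc}$ by teleportation.

Take $D=2q^3$, so that $M=q^4$ and $N=2q^5=2^n$. Put $\ell=q^3$. We use the following estimate, proved in Appendix A.

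**Proposition 10.** For large $q$ there are $M\times\ell$ sign matrices $G_u$, $u\in\mathcal U$, such that, with $W_u=G_uG_u^T-\ell\,1$:

- (a) $M/2\le G_u^TG_u\le2M$;
- (b) $W_u$ has zero diagonal, and its entries have modulus at most $w=C\sqrt{\ell\ln q}$;
- (c) for all $u,u'$ and every complex $M\times M$ matrix $T$,

$$\operatorname{Tr}[W_uTW_{u'}T^\dagger]\le2\ell\,\delta_{uu'}|\operatorname{Tr}T|^2+CM\sqrt\ell\,(\ln q)^{3/2}\|T\|_\bullet^2 .$$

**[Proof of Theorem 9]** Define

$$\sigma_u=\frac{G_uG_u^T}{M\ell}=\frac1M\Big(1+\frac{W_u}\ell\Big),\qquad\rho=\frac1{|\mathcal U|}\sum_uV_u\sigma_uV_u^\dagger,\qquad\sigma=\frac1{|\mathcal U|}\sum_u|u\rangle\langle u|\otimes\sigma_u .$$

By (2), $\Lambda_q(\rho)=\sigma$, which proves part 1.

Let $H=\sum_u|u\rangle\langle u|\otimes W_u/\ell$, and let $\Pi_\sigma$ project onto the support of $\sigma$. Property (a) gives

$$\Pi_\sigma\le\frac2q(1+H),\qquad\rho\le\frac{8q}N\,1. \tag{7}$$

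*Step 1: one input and one output.* We claim that every LOCC protocol $\mathcal L$ satisfies

$$\operatorname{Tr}[H_{\rm mc}\mathcal L(\rho_{\rm mc})]\le Cq^{11/12}. \tag{8}$$

With $T=L_{x,u}V_{u'}$, the left-hand side equals

$$\frac1{\ell|\mathcal U|M}\sum_{x,u,u'}\Big(\operatorname{Tr}[W_uTT^\dagger]+\frac1\ell\operatorname{Tr}[W_uTW_{u'}T^\dagger]\Big).$$

Each column of $T$ combines the $2q$ columns of $L_{x,u}$ in one cell, with coefficients of modulus $(2q)^{-1/2}$. Hence $\|T\|_\bullet\le\|L_{x,u}\|_\bullet$. Lemma 1 then gives $\sum_{x,u}\|T\|_\bullet^2\le N$ for each $u'$.

By (b), $|\operatorname{Tr}[W_uTT^\dagger]|\le w\|T\|_\bullet^2$. Using (c) for the second trace, the expression is at most

$$\frac{wN}{\ell M}+\frac{2M}\ell F_e(\mathcal L)+\frac{CN(\ln q)^{3/2}}{\ell^{3/2}}\le2q\,F_e(\mathcal L)+C\sqrt q\,(\ln q)^{3/2}.$$

Theorem 6 now proves (8).

*Step 2: removing the other inputs.* Let $\tau$ be the output of an LOCC protocol on $\rho_{\rm mc}^{\otimes k}\otimes\omega$, and write $E=E_{\max}(\omega)$. By (7), $\rho_{\rm mc}$ is dominated by $8q$ times the separable state $\frac1N\sum_z|zz\rangle\langle zz|$. Separable states can be prepared by LOCC, so

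$$\tau\le2^E(8q)^{k-1}\mathcal L'(\rho_{\rm mc})$$

for an LOCC protocol $\mathcal L'$ with one input and $k$ outputs.

The squared fidelity is at most the weight of $\tau$ on the support of the target. Using (7) and expanding $(1+H)^{\otimes k}$,

$$F(\tau,\sigma_{\rm mc}^{\otimes k})^2\le2^E(8q)^{k-1}\Big(\frac2q\Big)^k\sum_{I\subseteq[k]}h_I,\qquad h_I=\operatorname{Tr}\big[(H^{\otimes I}\otimes1)_{\rm mc}\,\mathcal L'(\rho_{\rm mc})\big]. \tag{9}$$

*Step 3: bounding $h_I$.* Clearly $h_\emptyset\le1$.

Suppose $I=\{i\}$. The parties measure all other outputs in the reference basis and compare their results. On a mismatch they replace output $i$ by $|11\rangle$, on which $H_{\rm mc}$ has expectation zero. This is an LOCC protocol, so $h_I\le Cq^{11/12}$ by (8).

Suppose $|I|\ge2$. For large $q$, the entries of $H^{\otimes I}\otimes1$ have modulus at most $(w/\ell)^2$. Let $L_x$ be the operators induced by $\mathcal L'$. By Lemma 1 and Cauchy–Schwarz, the moduli of the entries of $\sum_xL_x\rho L_x^\dagger$ sum to at most

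$$\sum_{z,z'}|\rho_{zz'}|\sum_xr_z(L_x)r_{z'}(L_x)\le\sum_{z,z'}|\rho_{zz'}|\le N\|\rho\|_2\le\sqrt{8qN}=4q^3 .$$

Hence $h_I\le C\ln q$.

Substituting in (9) gives the bound $C\,2^E32^kq^{-1/12}$. Since $q^{-1/12}=2^{-(n-1)/60}$, this proves part 2.

Finally, replace $\rho$ by $\rho'=(1-\eta)\rho+\eta\,1/N$ and $\sigma$ by $\Lambda_q(\rho')$. The claimed bound is trivial for $k\ge n$. For $k<n$, the fidelity changes by an amount that tends to zero with $\eta$, uniformly in the protocol and in $\omega$. A sufficiently small $\eta>0$ therefore gives a full-rank example, with a larger constant $C$. ∎

## 5 Conclusions

The entanglement theory that corresponds to coherence under IO is that of maximally correlated states under separable operations. The correspondence is exact for channels, and it preserves conversion rates and second order expansions in the sense of Theorem 4. With LOCC in place of SEP it fails. An exact incoherent conversion between $n$-qubit states can have exponentially small LOCC fidelity, even with unlimited rounds and a sufficiently small linear number of ebits.

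Several questions remain. First, Theorem 9 is informative only for $k$ up to a constant multiple of $n$. We have not shown that the asymptotic LOCC rate of a fixed pair of states can be smaller than the IO rate. Second, we do not know whether the operations of Remark 1, combined adaptively, approximate every incoherent operation that LOCC can implement. Finally, the exponent $1/12$ in Theorem 6 has not been optimized.

## Appendix A. Proof of Proposition 10

We use three standard facts from [Ver18, Sections 4.4, 4.6 and 6.2].

- **(F1)** An $m\times m'$ matrix of independent uniform signs, with $m\ge m'$, has all singular values within $C(\sqrt{m'}+t)$ of $\sqrt m$, except with probability $2e^{-t^2}$.
- **(F2)** (Hanson–Wright.) For a vector $s$ of independent uniform signs and a real matrix $Q$ with zero diagonal, $\Pr(|s^TQs|>t)\le2\exp[-c\min\{t^2/\|Q\|_2^2,\;t/\|Q\|\}]$, where $c>0$ is absolute.
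- **(F3)** There is a set of at most $9^M$ unit vectors in $\mathbb R^M$ such that every real $M\times M$ matrix $Z$ has $\|Z\|\le2\max a^TZb$, with $a,b$ ranging over that set.

Choose all entries of all $G_u$ as independent uniform signs. We show that the required events hold together with probability tending to one. Property (a) follows from (F1) with $t=\sqrt\ell$.

Index the columns $g_{u,i}$ of $G_u$ by $i\in\mathbb F_2^{3p}$, and put

$$W_{u,I}=\sum_{i\in I}(g_{u,i}g_{u,i}^T-1).$$

Here $I$ is either the whole index set or one of its $2(\ell-1)$ affine hyperplanes. By Hoeffding's inequality and a union bound, all entries of all these matrices have modulus at most $w$. This gives (b).

*Independent pairs.* Let $(X,X')$ be either $(W_u,W_{u'})$ with $u\ne u'$, or $(W_{u,I},W_{u,I^c})$ with $I$ a hyperplane. Condition on $X$, with entries bounded by $w$. For maps $f,f':\mathcal Y\to\mathcal Y$, define

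$$Z_{yy'}=X'_{yy'}X_{f'(y'),f(y)} .$$

For real unit vectors $a,b$, the number $a^TZb$ is a sum of at most $\ell$ terms $g^TQg$, over independent sign vectors $g$. The matrix $Q$ has zero diagonal and off-diagonal entries $a_yb_{y'}X_{f'(y'),f(y)}$, so $\|Q\|\le\|Q\|_2\le w$.

Apply (F2) to the block diagonal matrix formed from these copies of $Q$. Since $\ell\le M$, for $t\ge1$ we get

$$\Pr(|a^TZb|>twM)\le2e^{-ctM}.$$

Take $t=C\ln q$. A union bound over the $M^{2M}$ pairs of maps, the vectors in (F3) and the polynomially many pairs $(X,X')$ gives $\|Z\|\le CwM\ln q$ in all cases.

Given $T$, take two independent copies of the random matrix in Lemma 1. Write them as $\sum_yc_y|f(y)\rangle\langle y|$ and $\sum_yc'_y|f'(y)\rangle\langle y|$, where $\|c\|=\|c'\|=\|T\|_\bullet$. Then

$$|\operatorname{Tr}[XTX'T^\dagger]|=\Big|\mathbb E\sum_{y,y'}c_y\overline{c'_{y'}}Z_{yy'}\Big|\le CwM\ln q\;\|T\|_\bullet^2 . \tag{10}$$

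This proves (c) for $u\ne u'$.

*Equal labels.* Fix $u$ and drop it from the notation. For $i\ne j$, exactly $\ell/2$ hyperplanes contain $i$ but not $j$. Therefore

$$\operatorname{Tr}[WTWT^\dagger]=\frac2\ell\sum_{I}\operatorname{Tr}[W_ITW_{I^c}T^\dagger]+\sum_i\operatorname{Tr}\big[(g_ig_i^T-1)T(g_ig_i^T-1)T^\dagger\big],$$

where $I$ runs over the hyperplanes. The first term is at most four times the bound in (10). Each summand of the second term equals

$$|g_i^TTg_i|^2-\|Tg_i\|^2-\|T^\dagger g_i\|^2+\|T\|_2^2\le|g_i^TTg_i|^2+\|T\|_\bullet^2 .$$

For a map $f$, let $Z^f$ be the matrix with entries $g_i(y)g_i(f(y))$, where the columns are indexed by those $y$ with $f(y)\ne y$. Each component of the graph of $f$ has at most one cycle. So $\mathcal Y$ has a three-colouring in which $y$ and $f(y)$ get different colours whenever $f(y)\ne y$.

Conditioned on the signs at points of the other two colours, the columns of one colour consist of independent uniform signs. By (F1), applied to the matrix or its transpose, and a union bound over all $f$ and $u$, we have $\|Z^f\|\le C\sqrt{M\ln q}$ in all cases.

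Rounding $T$ once more,

$$g_i^TTg_i-\operatorname{Tr}T=\mathbb E\sum_{y:f(y)\ne y}c_yZ^f_{iy}.$$

By convexity of the norm, $\sum_i|g_i^TTg_i-\operatorname{Tr}T|^2\le CM\ln q\,\|T\|_\bullet^2$. Hence

$$\sum_i|g_i^TTg_i|^2\le2\ell|\operatorname{Tr}T|^2+CM\ln q\,\|T\|_\bullet^2 .$$

Adding the contributions proves (c) for $u=u'$. ∎

## Appendix B. The reverse implication for singular states

By Theorem 2, an exact LOCC conversion of $\rho_{\rm mc}$ into $\sigma_{\rm mc}$ gives an exact IO conversion when $\rho$ has full rank. The following example, based on matrix pencils as in [CMS10], shows that this can fail otherwise.

**Proposition 11.** There are states $\rho,\sigma$ on $\mathbb C^6$, with $\rho$ of rank two, such that LOCC converts $\rho_{\rm mc}$ into $\sigma_{\rm mc}$ exactly and no incoherent operation converts $\rho$ into $\sigma$.

*Proof.* Let $\zeta_d=e^{2\pi i/d}$ and $\mathcal D_d=\{(a+b\zeta_d^j)_{j=1}^d:a,b\in\mathbb C\}$. Let $\rho$ be any state with support $\mathcal D_6$.

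Identify bipartite vectors with matrices. Then $J\mathcal D_d$ is unitarily conjugate to the pencil $\{a1+bX_d\}$, where $X_d=\sum_j|j\rangle\langle j+1|$ is the cyclic shift. Delete the last row of $a1+bX_6$, add its last column to its first, and delete the last column. The result is $a1+bX_5$. So a product of local contractions maps $J\mathcal D_6$ onto $J\mathcal D_5$.

The parties apply these filters, and both prepare $|6\rangle$ if either filter fails. The output is $\sigma_{\rm mc}$, where $\sigma$ is the direct sum of a nonzero block with support $\mathcal D_5$ and a multiple of $|6\rangle\langle6|$.

Suppose IO converts $\rho$ into $\sigma$. Then the first five rows of some incoherent Kraus operator define a nonzero linear map $\mathcal D_6\to\mathcal D_5$. These rows have disjoint supports among the six columns, and each defines a linear functional of $(a,b)$. Rows with a single nonzero entry define pairwise non-proportional functionals.

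If the map has rank one, at least four rows give nonzero proportional functionals, since a nonzero vector of $\mathcal D_5$ has at most one zero coordinate. At most one of these rows has a single entry. They therefore need at least seven columns, which is impossible.

If the map has rank two, all five rows are nonzero, so at least four have a single entry. The map then induces a Möbius transformation taking four sixth roots of unity to four fifth roots of unity. The cross-ratio of the former is a real element of $\mathbb Q(\sqrt{-3})$, hence rational. The cross-ratio of the latter, in a suitable order, is $(1+\sqrt5)/2$. This is a contradiction. ∎
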